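\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\sg}{\mathcal G}
\newcommand{\sv}{\mathcal V}
\newcommand{\se}{\mathcal E}
\newcommand{\sa}{\mathcal A}
\newcommand{\BSB}{\texttt{Broadcast\_Default}}

\begin{document}

\title{A Counting Proof of the Throughput Guarantee\\ for Network-Aware Byzantine Broadcast}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Byzantine Broadcast (BB) requires the fault-free nodes of a network to agree on a value supplied by a possibly faulty source. Consider deterministic, error-free BB in a synchronous point-to-point network with integer link capacities, $n$ nodes, a fixed set of at most $f<n/3$ faulty nodes, and connectivity at least $2f+1$. Liang and Vaidya showed that, in the limit of many instances and long inputs, their algorithm NAB attains at least $1/3$ of the capacity of BB, and at least $1/2$ under an additional condition on the cuts of the network.

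We give a short proof of this theorem. Its central step is to show that random linear checks between neighbors detect every disagreement. The original proof packs spanning trees and then analyzes a block matrix by induction. We replace both parts by one union bound, in which nodes are grouped by the values they hold. The resulting proof needs no tree packing and no determinants. The only result it imports is that a single bit can be broadcast.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Byzantine Broadcast (BB) goes back to Pease, Shostak and Lamport \cite{PSL}. A source holds a value, some nodes may behave arbitrarily, and the other nodes must all adopt one value, which has to be the source's value if the source is fault-free. When each link has its own capacity, one can ask for the highest rate at which this task can be repeated. Liang and Vaidya \cite{LV} determined this rate to within a factor of three, using their Network-Aware Byzantine broadcast algorithm (NAB). This paper gives a simpler proof of their theorem.

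\paragraph{Prior Work:}
NAB spreads a value without protection, tests whether all nodes received the same value, and falls back on dispute control \cite{BH} if the test fails. The difficult part of \cite{LV} is the existence of a fast enough test. It is derived there from the tree packing theorem of Nash-Williams and Tutte \cite{NW,Tutte}, followed by an induction with Schur complements and a polynomial identity argument. The matrix involved is a $k$-frame matrix in the sense of White and Whiteley \cite{WW}. Their method, which assigns one coordinate to each tree, removes the induction and is the shortest earlier route that we know. It still needs the tree packing theorem and determinants. Equality testing in graphs is also studied in \cite{AES}, with total communication as the cost.

\paragraph{Main contributions:}
\begin{enumerate}
\item We prove that the test exists by counting (Theorem~\ref{thm:eq}). If the fault-free nodes hold $p\ge2$ distinct $L$-bit values, then they pass random checks with probability at most $2^{-pL}$. Once we know which nodes agree, there are at most $2^{(p-1)L}$ such configurations up to translation. A union bound finishes the argument.
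\item We complete this to a self-contained proof of the main theorem of \cite{LV} (Theorem~\ref{thm:main}), with the same hypotheses and constants. A second union bound replaces the packing of directed trees that \cite{LV} uses to spread the value.
\item The count bounds the probability of drawing a bad test by $n^n2^{-L}$, whatever the capacities. A short supplement also recovers the exact probability bound stated in \cite{LV}.
\end{enumerate}

The algorithm and the bounds on throughput and capacity are due to \cite{LV}, and Appendices~\ref{app:dispute} and~\ref{app:upper} condense arguments given there. Appendix~\ref{app:unreliable} applies Haeupler's analysis of random linear network coding \cite{Haeupler}. Our count also has familiar ingredients. Summing cut capacities over a partition is the usual way to verify the hypothesis of the tree packing theorem. Union bounds for random linear maps appear in a related problem in \cite{NN}, solutions of related systems are counted over finite fields in \cite{DMR}, and nodes are grouped by value in analyses of coded agreement such as \cite{Chen}. What we add is the observation that these ingredients prove the test correct directly.

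\medskip
The system is synchronous and has nodes $1,\dots,n$, where $n\ge2$. Node 1 is the source and has an $L$-bit input $x$. A BB algorithm is deterministic and must meet three conditions in every execution.
\begin{itemize}
\item \textbf{Termination:} each fault-free node outputs an $L$-bit value.
\item \textbf{Agreement:} these outputs are all equal.
\item \textbf{Validity:} they equal $x$ if node 1 is fault-free.
\end{itemize}

\paragraph{Failure Model:}
An adversary with full information controls at most $f<n/3$ nodes. This faulty set is the same in all instances. A missing message is read as a default value.

\paragraph{Network Model:}
The network is a simple directed graph $\sg(\sv,\se)$ of connectivity at least $2f+1$: there are $2f+1$ internally disjoint paths from any node to any other. Link $e$ has a positive integer capacity $z_e$. It conveys at most $z_et$ bits in time $t$, and timing conveys nothing further.

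We use the classical fact \cite{PSL,Dolev} that under these assumptions any node can perform BB of one bit in a time depending only on $\sg$ and $f$. We call this algorithm \BSB. It always runs on the whole of $\sg$, and it handles longer strings bit by bit. It affects only lower-order terms. Constants in $O(\cdot)$ and $o(\cdot)$ may depend on $\sg$ and $f$.

\subsection*{Throughput and Capacity of Byzantine Broadcast}

Let $t(\sg,L,Q,\sa)$ be the worst-case time that algorithm $\sa$ takes for $Q$ instances with $L$-bit inputs. Throughput and capacity are
\[
T(\sg,L,\sa)=\liminf_{Q\to\infty}\frac{LQ}{t(\sg,L,Q,\sa)},
\qquad
C_{BB}(\sg)=\sup_{\sa,L}T(\sg,L,\sa).
\]

\section{Algorithm Overview}
\label{sec:overview}

A set $F$ of at most $f$ nodes \emph{explains} a set $W$ of links if every link of $W$ has an endpoint in $F$. If $W$ has an explaining set, let $\Psi_W$ be obtained from $\sg$ by deleting the links of $W$ and the nodes that lie in every explaining set.

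The graph $\Psi_W$ is strongly connected. Indeed, for each explaining set $F$, the graph $\sg-F$ is a strongly connected subgraph of $\Psi_W$. These subgraphs cover the nodes of $\Psi_W$, and any two of them meet because $n>2f$.

NAB maintains a list of node pairs that are \emph{in dispute}, initially empty. Let $W$ be the set of links joining such pairs. Lemma~\ref{lem:dispute} will show that the following invariant holds.
\begin{quote}
(I) All fault-free nodes have the same list, and the faulty set explains $W$.
\end{quote}
Instance $k$ runs on $\sg_k=\Psi_W$, for the current $W$. By (I), this graph contains all fault-free nodes and all links between them. If it does not contain node 1, the source is faulty and every node outputs a default value. Otherwise there are three phases.

\subsection*{Phase 1: Unreliable Broadcast}

For a graph $\Psi=\Psi_W$ containing node 1, let $\gamma(\Psi)$ be the least total capacity of the links leaving a proper subset of its nodes that contains node 1. Put $\gamma_k=\gamma(\sg_k)$. Strong connectivity gives $\gamma_k\ge1$.

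\begin{lemma}
\label{lem:spread}
There is a deterministic scheme on $\sg_k$ that takes time $L/\gamma_k+o(L)$ and, if no node misbehaves, delivers $x$ to every node of $\sg_k$.
\end{lemma}

The proof is in Appendix~\ref{app:unreliable}. Phase 1 runs any scheme with this property; the spanning tree scheme of \cite{LV} is one such. Let $x_i$ be the value that node $i$ obtains, with $x_1=x$.

\subsection*{Phase 2: Failure Detection}

\begin{itemize}
\item (Step 2.1) The nodes of $\sg_k$ run the Equality Check of Section~\ref{sec:eq} on the values $x_i$. Each node either raises a flag or does not.
\item (Step 2.2) Each node of $\sg_k$ announces its flag with \BSB.
\end{itemize}
If no raised flag is announced, node $i$ outputs $x_i$ and the instance ends. Otherwise Phase 3 follows.

\subsection*{Phase 3: Dispute Control}

\begin{itemize}
\item (DC1) Using \BSB, each node of $\sg_k$ reports what it sent and received in Phase 1 and Step 2.1, and the source reports its input. The reported input is the output of the instance.
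\item (DC2) If the two ends of a link of $\sg_k$ report different traffic on it, they are put in dispute.
\item (DC3) If a node's reported transmissions or announced flag are not those prescribed by its reported receptions (and reported input, for node 1), it is put in dispute with all its neighbors.
\end{itemize}

\begin{lemma}
\label{lem:dispute}
Invariant {\rm(I)} always holds, and Phase 3 is performed in at most $|\se|$ instances.
\end{lemma}

The proof is in Appendix~\ref{app:dispute}.

\section{Equality Check Algorithm with Parameter $\rho_k$}
\label{sec:eq}

Let $\rho_k$ be a positive integer dividing $L$. Node $i$ regards $x_i$ as a row vector $X_i$ of $\rho_k$ symbols from $GF(2^{L/\rho_k})$. For each link $e$ of $\sg_k$, a $\rho_k\times z_e$ \emph{coding matrix} $C_e$ over this field is fixed in advance. The check has two steps.
\begin{enumerate}
\item On each link $e=(i,j)$ of $\sg_k$, node $i$ sends $X_iC_e$.
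\item Node $j$ raises its flag if, on some incoming link $e$, the vector received differs from $X_jC_e$.
\end{enumerate}
Link $e$ carries $z_e$ symbols of $L/\rho_k$ bits each, so the check takes time $L/\rho_k$.

\subsubsection*{Choice of Parameter $\rho_k$}

Put $m=n-f$, so that $m\ge2$. Let $\Omega_k$ consist of the subgraphs of $\sg_k$ induced by $m$ nodes, no two of which are in dispute. By (I), any $m$ fault-free nodes induce a member of $\Omega_k$. Let $U_k$ be the least capacity of a cut in a member of $\Omega_k$, where a cut splits the nodes into two nonempty parts and links in both directions are counted. We require $\rho_k\le U_k/2$.

Members of $\Omega_k$ are also induced subgraphs of $\sg$, and so they are strongly connected. Hence $\Omega_k\subseteq\Omega_1$ and $U_k\ge U_1\ge2$.

\subsection{Correctness of the Equality Check Algorithm}

The coding matrices are \emph{correct} if the following holds for all values $x_i$ and every faulty set that explains $W$.
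\begin{quote}
(EC) If two fault-free nodes hold different values, then some fault-free node raises its flag.
\end{quote}

\begin{theorem}
\label{thm:eq}
Let $\rho_k\le U_k/2$ be a positive integer dividing $L$. Draw all entries of the coding matrices independently and uniformly from $GF(2^{L/\rho_k})$. The probability that the matrices are not correct is at most each of
\[
\text{\rm(a)}\quad \binom nf m^m\,2^{-L}\ \le\ n^n2^{-L},
\qquad\qquad
\text{\rm(b)}\quad \binom nf(m-1)\rho_k\,2^{-L/\rho_k}.
\]
In particular, correct matrices exist whenever $L>n\log_2n$.
\end{theorem}

Only (a) is used for the main theorem. Bound (b) is the one stated in \cite{LV}, and Appendix~\ref{app:b} deduces it from the proof of (a).

\begin{proof}[Proof of {\rm(a)}]
For each $H\in\Omega_k$, fix a node $r$ of $H$. Call an assignment $(X_i)_{i\in H}$ \emph{deceptive} if it is not constant and
\begin{equation}
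\label{eq:pass}
X_r=0,\qquad (X_i-X_j)C_e=0\quad\text{for every link $e=(i,j)$ of $H$.}
\end{equation}
If (EC) fails, take $m$ fault-free nodes, two of which disagree. They induce some $H\in\Omega_k$, and all checks among them pass. Subtracting $X_r$ from their values gives a deceptive assignment. Since $|\Omega_k|\le\binom nf$, it suffices to show that a given $H$ has a deceptive assignment with probability at most $m^m2^{-L}$.

Fix a partition of the nodes of $H$ into $p\ge2$ classes. Consider the assignments with $X_r=0$ in which two nodes have the same value exactly when they are in the same class. There are at most $2^{(p-1)L}$ of them.

Each class is joined to the rest of $H$ by links of total capacity at least $2\rho_k$. Summing over the classes counts each such link twice, so the links between different classes have total capacity at least $p\rho_k$. On each of them $X_i-X_j\ne0$, so the $z_e$ symbols of $(X_i-X_j)C_e$ are uniformly distributed. All these symbols are independent, since they use different matrix columns. A given assignment therefore satisfies \eqref{eq:pass} with probability at most
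\[
\bigl(2^{-L/\rho_k}\bigr)^{p\rho_k}=2^{-pL}.
\]
Thus each partition contributes at most $2^{(p-1)L}\cdot2^{-pL}=2^{-L}$ to the union bound, and there are at most $m^m$ partitions.
\end{proof}

For each possible $W$, one correct choice of matrices is written into the algorithm. NAB itself uses no randomness.

\section{Correctness of NAB}
\label{sec:correct}

Let $L>n\log_2n$. Every phase has bounded length, so each instance terminates. If node 1 is not in $\sg_k$, it is faulty and the common default output is correct. Otherwise all fault-free nodes see the same announced flags, and there are two cases.
\begin{itemize}
\item No raised flag is announced. By (EC), all fault-free nodes hold the same value, and they output it. If the source is among them, this value is $x_1=x$.
\item A raised flag is announced. The output then comes from \BSB\ in step DC1, and so it satisfies agreement and validity.
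\end{itemize}

\section{Throughput of NAB and Capacity of BB}
\label{sec:throughput}

Let $\Gamma$ be the family of all graphs $\Psi_W$ that contain node 1, where $W$ ranges over the link sets that have an explaining set.\footnote{This is the explicit construction of $\Gamma$ in \cite{LV}. That paper also describes $\Gamma$ as the family of graphs $\sg_k$ containing node 1 that can occur in an execution. Our proofs apply unchanged to that subfamily.} Define
\[
\gamma^*=\min_{\Psi\in\Gamma}\gamma(\Psi),\qquad \rho^*=U_1/2.
\]

\subsection{A Lower Bound on Throughput of NAB for Large $Q$ and $L$}

Doubling the unit of time doubles every link capacity, and also $\gamma^*$, $\rho^*$ and every throughput. We may therefore assume that all capacities are even and take $\rho_k=U_k/2$, which is then an integer. For Step 2.1, values are padded with fewer than $\rho_k$ zeros to make their length divisible by $\rho_k$.

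We have $\gamma_k\ge\gamma^*$ and $\rho_k\ge\rho^*$. Hence Phase 1 takes time at most $L/\gamma^*+o(L)$, and Phase 2 takes time at most $L/\rho^*+O(1)$. The error terms are uniform because there are finitely many sets $W$. Phase 3 broadcasts $O(L)$ bits and so takes time $O(L)$. By Lemma~\ref{lem:dispute},
\[
t(\sg,L,Q,\mathrm{NAB})\le Q\Bigl(\frac L{\gamma^*}+\frac L{\rho^*}+o(L)\Bigr)+|\se|\cdot O(L).
\]
Letting $Q\to\infty$ and then $L\to\infty$ gives
\begin{equation}
\label{eq:lower}
\liminf_{L\to\infty}T(\sg,L,\mathrm{NAB})\ \ge\ \Bigl(\frac1{\gamma^*}+\frac1{\rho^*}\Bigr)^{-1}=\frac{\gamma^*\rho^*}{\gamma^*+\rho^*}.
\end{equation}

\subsection{An Upper Bound on Capacity of BB}

\begin{theorem}[Liang and Vaidya]
\label{thm:upper}
In the model of Section~\ref{sec:intro}, $C_{BB}(\sg)\le\min(\gamma^*,2\rho^*)$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The main theorem now follows.

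\begin{theorem}[Liang and Vaidya]
\label{thm:main}
In the model of Section~\ref{sec:intro}, with $n\ge3f+1$ and connectivity at least $2f+1$,
\[
\liminf_{L\to\infty}T(\sg,L,\mathrm{NAB})\ \ge\ \frac{\min(\gamma^*,2\rho^*)}3\ \ge\ \frac{C_{BB}(\sg)}3 .
\]
If $\gamma^*\le\rho^*$, both denominators can be replaced by $2$.
\end{theorem}

\begin{proof}
Put $c=\min(\gamma^*,2\rho^*)$. Then $1/\gamma^*+1/\rho^*\le1/c+2/c=3/c$. If $\gamma^*\le\rho^*$, the same sum is at most $2/c$. Apply \eqref{eq:lower} and Theorem~\ref{thm:upper}.
\end{proof}

\section{Conclusion}

Both coding phases of NAB can be analyzed with one fact: a random linear combination of the entries of a nonzero vector is uniformly distributed. Each phase then needs only a cut estimate and a union bound. This proves the asymptotic guarantees of $1/3$ and, when $\gamma^*\le\rho^*$, of $1/2$, without packing trees. We have not improved these constants.

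\begin{thebibliography}{99}

\bibitem{AES} N. Alon, K. Efremenko and B. Sudakov. Testing equality in communication graphs. arXiv:1605.01658, 2016.

\bibitem{BH} Z. Beerliov\'a-Trub\'iniov\'a and M. Hirt. Efficient multi-party computation with dispute control. In \emph{Theory of Cryptography Conference}, 2006.

\bibitem{Chen} J. Chen. COOL is optimal in error-free asynchronous Byzantine agreement. arXiv:2511.00263, 2025.

\bibitem{DMR} M. Develin, J. L. Martin and V. Reiner. Rigidity theory for matroids. \emph{Comment. Math. Helv.} 82:197--233, 2007.

\bibitem{Dolev} D. Dolev. The Byzantine generals strike again. \emph{J. Algorithms} 3:14--30, 1982.

\bibitem{Edmonds} J. Edmonds. Edge-disjoint branchings. In \emph{Combinatorial Algorithms}, pages 91--96, 1973.

\bibitem{Haeupler} B. Haeupler. Analyzing network coding gossip made easy. In \emph{ACM STOC}, 2011. arXiv:1010.0558.

\bibitem{LV} G. Liang and N. Vaidya. Network-aware Byzantine broadcast in point-to-point networks using local linear coding. arXiv:1106.1845, 2011.

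\bibitem{NW} C. St.\,J. A. Nash-Williams. Edge-disjoint spanning trees of finite graphs. \emph{J. London Math. Soc.} 36:445--450, 1961.

\bibitem{NN} S. Nitinawarat and P. Narayan. Perfect omniscience, perfect secrecy and Steiner tree packing. arXiv:1008.1079, 2010.

\bibitem{PSL} M. Pease, R. Shostak and L. Lamport. Reaching agreement in the presence of faults. \emph{J. ACM} 27:228--234, 1980.

\bibitem{Schwartz} J. T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. \emph{J. ACM} 27:701--717, 1980.

\bibitem{Tutte} W. T. Tutte. On the problem of decomposing a graph into $n$ connected factors. \emph{J. London Math. Soc.} 36:221--230, 1961.

\bibitem{WW} N. White and W. Whiteley. The algebraic geometry of motions of bar-and-body frameworks. \emph{SIAM J. Algebraic Discrete Methods} 8:1--32, 1987.

\end{thebibliography}

\appendix

\section{Unreliable Broadcast in Phase 1}
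\label{app:unreliable}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
We follow the method of \cite{Haeupler}. Write $\gamma=\gamma_k$ and use $\tau=\lceil L/\gamma+\sqrt L\,\rceil$ rounds of unit length. A node \emph{holds} the bits it has received so far, and the source also holds $x$. In each round, on each outgoing link $e$, a node sends $z_e$ parities of subsets of the bits it holds. The subsets of bit positions are chosen in advance, independently and uniformly. Without misbehavior, the bits held by a node are a linear function of $x$ over $GF(2)$. They determine $x$ provided that every nonzero input leaves the node holding at least one 1.

Fix $x\ne0$, and let $S$ be the growing set of nodes that hold a 1. It contains node 1 from the start. Call a round \emph{stalled} if $S$ is not yet the whole node set and does not grow in that round. While $S$ is incomplete, at least $\gamma$ bits leave it in each round, and given the earlier rounds these are independent fair coins. So each round is stalled with conditional probability at most $2^{-\gamma}$.

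If $S$ is incomplete at the end, some $\tau-n$ rounds were stalled. This has probability at most $\binom\tau n2^{-\gamma(\tau-n)}$. Summing over $x\ne0$, the failure probability is at most
\[
2^L\tau^n2^{-\gamma(\tau-n)}\le\tau^n2^{-\gamma(\sqrt L-n)},
\]
which is below 1 for large $L$. Fix a successful choice of subsets, and let each node decode with a fixed left inverse of its linear map. For the finitely many smaller $L$, flood $x$ through the graph.
\end{proof}

The scheme of \cite{LV} instead splits $x$ among $\gamma$ directed spanning trees rooted at node 1 that together respect the capacities. Such trees exist by Edmonds' theorem \cite{Edmonds}. Forwarding bit by bit takes at most $\lceil L/\gamma\rceil+n$ rounds, so Theorem~\ref{thm:main} holds for that scheme as well.

\section{Dispute Control}
\label{app:dispute}

\begin{proof}[Proof of Lemma~\ref{lem:dispute}]
All fault-free nodes see the same flags and reports, so they record the same disputes. A fault-free node reports truthfully. It therefore never triggers DC3, and two fault-free nodes never trigger DC2. This proves (I).

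Suppose that Phase 3 is performed and neither rule applies. By induction on time, the reports are then the transcript of a run without misbehavior on the reported input. In that run all values $x_i$ are equal and no flag is raised. Yet some node announced a raised flag, so DC3 applies to it, a contradiction.

Hence one of the rules applies. Since $\sg_k$ has no isolated node, either rule adds to $W$ a link of $\sg_k$, that is, a link not previously in $W$. This can happen at most $|\se|$ times.
\end{proof}

\section{Proof of Theorem~\ref{thm:eq}(b)}
\label{app:b}

This appendix is not needed for Theorem~\ref{thm:main}. It uses the Schwartz--Zippel lemma \cite{Schwartz}: a nonzero polynomial of degree at most $d$ over a field of $q$ elements vanishes at a uniformly random point with probability at most $d/q$.

\begin{proof}
Fix $H\in\Omega_k$. With $X_r=0$ substituted, \eqref{eq:pass} is a homogeneous linear system in $d=(m-1)\rho_k$ unknowns. There is no deceptive assignment exactly when some $d\times d$ minor of this system is nonzero. Each minor is a polynomial over $GF(2)$ of degree at most $d$ in the entries of the coding matrices, and this polynomial does not depend on $L$.

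Apply the proof of (a) with a length $L'$ that is divisible by $\rho_k$ and satisfies $2^{L'}>m^m$. It shows that some minor takes a nonzero value over $GF(2^{L'/\rho_k})$, so this minor is a nonzero polynomial. Over $GF(2^{L/\rho_k})$ it therefore vanishes with probability at most $d\,2^{-L/\rho_k}$. Now sum over the at most $\binom nf$ graphs $H$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

Let $\sa$ be any BB algorithm, and let $t=t(\sg,L,Q,\sa)$. Regard the $Q$ inputs as one string $x$ of $LQ$ bits, and likewise the outputs of each node. We show that $LQ\le t\gamma^*$ and $LQ\le tU_1=2t\rho^*$.

\subsection{$C_{BB}(\sg)\le\gamma^*$}

\begin{proof}
Choose $\Psi_W\in\Gamma$ and a proper subset $S\ni1$ of its nodes whose outgoing links in $\Psi_W$ have capacity $\gamma^*$. Let $j$ be a node of $\Psi_W$ outside $S$. Consider the run in which every node follows $\sa$, except that all traffic on links outside $\Psi_W$ is replaced by default values.

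Let $F$ be any set explaining $W$. Every link outside $\Psi_W$ has an endpoint in $F$. So the nodes outside $F$ see a legal execution with faulty set $F$: on those links, a faulty sender stays silent and a faulty receiver ignores what arrives.

Since $1$ and $j$ are in $\Psi_W$, there are explaining sets $F_1\not\ni1$ and $F_2\not\ni j$. Choose a node $v\notin F_1\cup F_2$. Validity with faulty set $F_1$ makes $v$ output $x$. Agreement with faulty set $F_2$ then makes $j$ output $x$, by time $t$. But the behavior of the nodes of $\Psi_W$ outside $S$ is determined by the at most $t\gamma^*$ bits that reach them from $S$. Hence $LQ\le t\gamma^*$.
\end{proof}

\subsection{$C_{BB}(\sg)\le2\rho^*$}

\begin{proof}
Partition $\sv$ into $F,A,B$ so that $|F|=f$, the sets $A$ and $B$ are nonempty, and the links between $A$ and $B$ have total capacity $U_1$. Name the parts so that $1\notin B$. Suppose that $LQ>tU_1$. Then the fault-free runs on some two inputs $x\ne x'$ have the same traffic between $A$ and $B$ up to time $t$.

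Now give the source input $x$ and let $F$ be faulty. The nodes of $F$ send to $A$ what they send in the run on $x$, and to $B$ what they send in the run on $x'$. By induction on time, the nodes of $A$ see the run on $x$ and the nodes of $B$ see the run on $x'$. They output $x$ and $x'$ respectively, which violates agreement.
\end{proof}

\end{document}
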